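# What Does Noise Conditioning Buy on Scale-Free Graphs? Sharp Rates for Unconditional Graph Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Shen argue that a graph diffusion model can drop its noise-level input at a total squared error of $O(M^{-1})$, where $M$ is the number of vertex pairs. They also conjecture that a degree distribution $P(k)\propto k^{-\alpha}$ slows inference of the noise level to the rate $M^{-(\alpha-2)/(\alpha-1)}$. We determine both quantities for the Chung–Lu graph with independent Pareto weights, when the edge-flip rate ranges over a compact subinterval of $(0,1/2)$. Inference does not slow down: the posterior variance has the optimal rate and constant for every $\alpha>2$. Denoising does. Up to logarithms, the least error of any unconditional denoiser is $M^{-\kappa(\alpha)}$, where $\kappa$ is explicit and has transitions at $\alpha=3$ and $\alpha=5$. The bound $O(M^{-1})$ is unattainable for $\alpha<5$, and it holds and is tight for $\alpha>5$. The error is not monotone in the weight of the tail: it is largest at $\alpha=1+\sqrt2$.

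## 1 Introduction

Graph Diffusion Models (GDMs) learn to undo random edge flips, and their denoisers are usually told the noise level [2]. Li and Shen [1] propose to remove this input. They argue that the flip rate has posterior variance $O(M^{-1})$ (EFPC), that the denoising target therefore moves by $O(M^{-1})$ in squared Frobenius norm (ETDB), and that these errors accumulate linearly during sampling (MDEP).

Their degree assumption includes scale-free graphs, but that case is left unresolved. The proof of EFPC counts flips against the clean graph, which the denoiser does not see. ETDB assumes that the target is Lipschitz in the noise level, with a constant independent of the graph size. For power-law degrees they give a heuristic for a slower rate and list its justification as an open problem. This leads to our question: ***How closely can an unconditional denoiser match a conditioned one on a scale-free graph?***

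We answer it with matching upper and lower bounds. With $n$ vertices, the optimal error is, up to logarithms,
$$
\frac{1+n\,k_*^{\,3-\alpha}}{M},\qquad k_*=n^{\min\left\{\frac{\alpha-2}{\alpha-1},\,\frac12\right\}} .
$$
Here $k_*$ is the degree at which a vertex becomes visible through the noise. Thus the exponent conjectured in [1] does occur, as a threshold for degrees. Written as $M^{-\kappa(\alpha)}$, the rate has three phases.

| Degree exponent | Threshold $k_*$ | Error exponent $\kappa(\alpha)$ |
|---|---|---|
| $2<\alpha\le3$ | $n^{(\alpha-2)/(\alpha-1)}$ | $\frac{\alpha-1}{2}+\frac1{\alpha-1}-1$ |
| $3\le\alpha\le5$ | $\sqrt n$ | $\frac{\alpha-1}{4}$ |
| $\alpha\ge5$ | $\sqrt n$ | $1$ |

The exponent tends to $1/2$ at both ends of the first phase. Its minimum is $\sqrt2-1$, attained at $\alpha=1+\sqrt2$. The lower bound applies to every function of the noisy graph, whatever the architecture or training method. The upper bound needs no Lipschitz assumption.

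## 2 Related Work

**Blind Denoising.** Sun et al. [3] and Sahraee-Ardakan et al. [5] study unconditional models under Gaussian noise. For data of intrinsic dimension $k$ in $\mathbb R^d$, Kadkhodaie et al. [4] bound the squared error in the noise level by $d^{-1}+k^2d^{-2}$. Their sampling bound has the term $k^3/d+k^5/d^2$, which would not vanish at the sizes of a sparse graph ($k\approx n\log n$, $d\approx n^2$). Z. Shen [6] shows that the first rate is minimax optimal up to logarithms. That paper also records a two-point inequality for denoising, and stresses that its results give no general lower bound on denoising error. Fozunbal [7] relates the regret of blind estimation to Fisher information in a channel with unknown gain. We know of no published matching bounds for the denoising error on scale-free graphs.

**Scale-Free Graphs.** We use the model of Chung and Lu [8] with independent weights [9]. The scale $n^{(\alpha-2)/(\alpha-1)}$ is known as the point where degree correlations begin to decay [10]. Using hubs as landmarks for smaller vertices is an idea from graph matching [11].

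**Information Inequalities.** Lemma A.1 is a form of the van Trees argument [12]. Our lower bound uses the principle that an accurate estimator must have some variance [13]. Our upper bound uses the standard dissipation of variance along a Markov semigroup [14].

## 3 Problem Setting and Preliminaries

**Graph Definition.** Fix $\alpha>2$ and put $\tau=\alpha-1$. The weights $w_1,\dots,w_n$ are independent with density $\rho(x)=\tau x^{-\tau-1}$ on $[1,\infty)$. Given the weights, each pair $ij$ is an edge independently with probability
$$p_{ij}=\min\{1,\,w_iw_j/n\}.$$
The limiting degree distribution satisfies $P(k)\asymp k^{-\alpha}$ [9]. The clean graph is $A\in\{0,1\}^M$, where $M=\binom n2$, and it has $|A|$ edges. We use the Euclidean norm on $\mathbb R^M$, which is the Frobenius norm divided by $\sqrt2$.

**Forward Process.** Each pair flips at rate one. At time $t$, the noisy graph $Y$ differs from $A$ at each pair independently with probability $\beta=(1-e^{-2t})/2$. We write $P_\beta$ and $\mathbb E_\beta$ for probability and expectation at this level, and put
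$$s=1-2\beta,\qquad \theta=\log\frac{1-\beta}{\beta}.$$

**Reverse Denoising Process and Training Objective.** The conditioned target is $\mu_\beta(y)=\mathbb E_\beta[A\mid Y=y]$. A *$t$-free denoiser* is any map $f:\{0,1\}^M\to[0,1]^M$. Its excess squared loss at level $\beta$ is
$$\Delta_\beta(f)=\mathbb E_\beta\|f(Y)-\mu_\beta(Y)\|^2 .$$
Its continuous-time sampler [16] flips the pair $e$ at rate
$$r^f_e(y)=e^{-\theta}+(e^{\theta}-e^{-\theta})\,|y_e-f_e(y)| .\tag{1}$$

**The Central Quantity.** Draw $\beta$ from a training density $\pi$, independently of the graph. The best $t$-free denoiser is $\bar\mu(y)=\mathbb E[A\mid Y=y]$. We study the quantity in ETDB,
$$\Delta=\mathbb E\|\mu_\beta(Y)-\bar\mu(Y)\|^2=\min_f\int\Delta_\beta(f)\,\pi(\beta)\,d\beta .$$

## 4 Key Theoretical Results

**Roadmap.** Our three theorems correspond to those of [1]. **Scale-Free Posterior Concentration (SFPC)** gives the posterior variance of the flip rate. **Scale-Free Target Deviation (SFTD)**, the main result, gives $\Delta$. **Scale-Free Path Divergence (SFPD)** transfers this rate to reverse trajectories.

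**Assumptions.**

- **A1 (Graph model).** The graph is as in Section 3, with $\alpha>2$ fixed and $n\to\infty$.
- **A2 (Noise window).** The density $\pi$ is supported on a fixed interval $[a,b]\subset(0,1/2)$, where it is continuous and positive.

Constants may depend on $\alpha,a,b,\pi$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L=\log n$. We put
$$k_*=n^{\min\{1-1/\tau,\,1/2\}},\qquad V=nk_*^{2-\tau},\qquad R=\sqrt{n+V}.$$
For $\tau\le2$ we have $V=n^{4-\tau-2/\tau}\ge n$. For $\tau\ge2$ we have $V=n^{2-\tau/2}\le n$. In all cases $R=O(n^{0.6})$.

### 4.1 Scale-Free Posterior Concentration (SFPC)

**Theorem 4.1 (SFPC).** *For every $\alpha>2$,*
$$\mathbb E\operatorname{Var}(\beta\mid Y)=(1+o(1))\,\frac{\mathbb E[\beta(1-\beta)]}{M}.$$

To first order, this is the variance obtained when the clean graph is known. The rate conjectured in [1] is therefore a valid upper bound here, but the slowdown it was meant to describe does not occur. The proof is in Appendix B.

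### 4.2 Scale-Free Target Deviation (SFTD)

**Theorem 4.2 (SFTD).** *For every $\alpha>2$,*
$$\Delta=\tilde\Theta\Big(\frac{1+V}{M}\Big)=\tilde\Theta\big(M^{-\kappa(\alpha)}\big).$$
*For $\alpha>5$, $\Delta\asymp M^{-1}$ with no logarithms. For $\alpha<5$, the lower bound holds near every noise level: with $\delta=1/(n\log n)$,*
$$\Delta_\beta(f)+\Delta_{\beta+\delta}(f)=\tilde\Omega(V/M)\tag{2}$$
*uniformly over all $t$-free denoisers $f$ and all $\beta\in[a,b-\delta]$.*

For $\alpha<5$ the conclusion of ETDB fails, so its Lipschitz assumption fails too. For $\alpha>5$ that assumption is not needed. The experiments in [1] measure the deviation per pair, and in that weaker sense the bound $O(M^{-1})$ holds for all $\alpha>2$.

The following picture explains the rate. Given $Y$, the flip rate is a measurement of the clean edge count with variance of order $M$. This measurement changes the target through the vertices that are neither hidden nor clearly visible. On average, about $nk_*^{-\tau}$ vertices have weight near $k_*$, and each makes the edge count uncertain by about $k_*$. Their total contribution to its variance is $V$.

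For $\alpha\ge3$, a vertex becomes visible when its degree exceeds the fluctuation $\sqrt n$ of the noise. For $\alpha<3$ it becomes visible sooner, because it is adjacent to all of the largest hubs. A heavier tail then gives more borderline vertices of smaller degree, and the two effects balance at $\alpha=1+\sqrt2$. The proof is in Appendix C.

### 4.3 Scale-Free Path Divergence (SFPD)

Start from the law of $Y$ at level $b$ and run backward to level $a$. Let $\mathbf P$ be the law of the conditioned trajectory, and let $\mathbf P^f$ be the law under the rates (1).

**Theorem 4.3 (SFPD).** *For every $\alpha>2$,*
$$\inf_f\mathrm{KL}(\mathbf P\,\|\,\mathbf P^f)\asymp\mathrm{KL}(\mathbf P\,\|\,\mathbf P^{\bar\mu})\asymp\Delta=\tilde\Theta\big(M^{-\kappa(\alpha)}\big).$$
*In particular, the outputs under $\mathbf P$ and $\mathbf P^{\bar\mu}$ are within $O(\sqrt\Delta)$ in total variation.*

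The proof is in Appendix D.

**Remark.** The posterior variance is the same to first order for all $\alpha$, while the error exponent ranges from $\sqrt2-1$ to $1$. Posterior concentration alone therefore does not determine the cost of removing noise conditioning.

## 5 Blind Edge-Count Recovery

Put $\sigma_e=2Y_e-1$ and $S=\sum_e\sigma_eA_e$. The number of flipped pairs is
$$K=|Y|-S.$$
All three theorems rely on estimating $S$ without knowing $\beta$.

Call a quantity *negligible* if it is $n^{-\omega(1)}$ uniformly in $\beta\in[a,b]$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

**Theorem 5.1 (Blind Edge-Count Recovery, BECR).** *There are functions $\hat m(Y)$ and $\hat S(Y)$ with values in $[-M,M]$, not depending on $\beta$, such that w.o.p.*
$$\big|\hat m-|A|\big|+|\hat S-S|=\tilde O(R).$$

For comparison, correcting the noisy edge count leaves an error of order $n$ even when $\beta$ is known. For $\alpha<3$, our estimator weighs each group of vertices against a group of roughly reciprocal weight. It calibrates these measurements along a chain of scales that starts at $\sqrt n$. The proof is in Appendix E.

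## 6 Conclusion

On scale-free Chung–Lu graphs, the cost of removing noise conditioning vanishes on every fixed noise window, which supports the proposal of Li and Shen. Their rate $M^{-1}$ is exact for $\alpha>5$ and cannot be reached for $\alpha<5$. The obstruction comes from vertices at the threshold of visibility, and it is present even though the noise level is inferred with optimal precision.

## Appendix A: Shared Estimates

**Pareto Moments.** Put $T=\sum_ep_e$ and $Q=\sum_e\mathbb Ep_e^2$. Direct integration gives, for $1\le x\le n$,
$$n\,\mathbb E[p_{12}^2\mid w_1=x]=\tilde O\big((x/k_*)^{\min\{\tau,2\}}\big),\qquad
Q=\begin{cases}\tilde O(n^{2-\tau}),&\tau\le2,\\ O(1),&\tau>2.\end{cases}\tag{3}$$

**Size of the Target.** Given $w$, the pairs $(A_e,Y_e)$ are independent. Bayes' rule gives
$$e^{-\theta}p_e\le P_\beta(A_e=1\mid Y,w)\le e^{\theta}p_e .\tag{4}$$
Hence $\mu_{\beta,e}\ge e^{-\theta}/n$. By Jensen's inequality, $\mathbb E_\beta\|\mu_\beta\|^2\lesssim Q$.

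**Partition Function.** Let $Z_\beta(y)=\mathbb E_A\exp\big(\theta\sum_e(2y_e-1)A_e\big)$. The posterior of $A$ is its prior multiplied by $e^{\theta S}/Z_\beta$. So $\log Z_\beta$ is convex in $\theta$, with derivative
$$F_\beta(y)=\mathbb E_\beta[S\mid Y=y].$$
Write $y^e$ for $y$ with $e$ flipped, and $\nabla_eg(y)=g(y^e)-g(y)$. Then
$$\nabla_e\log Z_\beta=\Psi(\theta,\mu_{\beta,e}),\qquad \Psi(\theta,\mu)=\log\big(1+\mu(e^{-2\theta\sigma_e}-1)\big).$$
On the noise window, $|\partial_\mu\Psi|\asymp1$ and $|\partial_\theta\Psi|\lesssim\mu$. Therefore
$$|\partial_\beta\mu_{\beta,e}|\lesssim|\nabla_eF_\beta|+\mu_{\beta,e},\tag{5}$$
$$|\nabla_e(\log Z_\beta-\log Z_{\beta'})|\lesssim|\mu_{\beta,e}-\mu_{\beta',e}|+|\beta-\beta'|\,\mu_{\beta,e}.\tag{6}$$

The next lemma is used in both the upper and the lower bound.

**Lemma A.1.** *Let $\varphi$ be bounded with $\mathbb E\varphi(w_1)=0$. Put*
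$$\Phi=\sum_i\varphi(w_i),\qquad v(x)=\frac1{\rho(x)}\int_x^\infty\varphi\rho,\qquad \mathcal I=n^2\,\mathbb E\Big[\frac{v(w_1)^2}{w_1^2}\,p_{12}^2\Big].$$
*Then every function $g$ satisfies $\big(\mathbb E_\beta[\Phi\,g(Y)]\big)^2\lesssim\mathcal I\cdot\mathbb E\operatorname{Var}_\beta(g(Y)\mid w)$.*

*Proof.* The function $v\rho$ vanishes at $1$ and at $\infty$, and its derivative is $-\varphi\rho$. For bounded Lipschitz $G$, integration by parts gives
$$\mathbb E[\Phi\,G(w)]=\sum_i\mathbb E[v(w_i)\,\partial_iG(w)].\tag{7}$$
Given $w$, the $Y_e$ are independent Bernoulli variables with means $\xi_e=\beta+sp_e\in[a,1-a]$. Taking $G(w)=\mathbb E_\beta[g(Y)\mid w]$ gives $\mathbb E_\beta[\Phi g]=\mathbb E_\beta[\Gamma g]$, where
$$\Gamma=s\sum_{i<j}\big(v(w_i)\partial_ip_{ij}+v(w_j)\partial_jp_{ij}\big)\frac{Y_{ij}-\xi_{ij}}{\xi_{ij}(1-\xi_{ij})}.$$
Given $w$, the summands are independent and centered. Since $0\le\partial_ip_{ij}\le p_{ij}/w_i$, we have $\mathbb E_\beta\Gamma^2\lesssim\mathcal I$. Apply Cauchy–Schwarz to $\mathbb E_\beta[\Gamma g]=\mathbb E_\beta[\Gamma(g-G)]$. ∎

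## Appendix B: Detailed Proof for Scale-Free Posterior Concentration (SFPC)

Put $\hat K=|Y|-\hat S$. Given $\beta$, the count $K$ is $\mathrm{Binomial}(M,\beta)$. Theorem 5.1 gives $\mathbb E(\hat K-K)^2=\tilde O(R^2)=o(M)$. Hence
$$\mathbb E\operatorname{Var}(\beta\mid Y)\le\mathbb E(\hat K/M-\beta)^2=(1+o(1))\,\mathbb E[\beta(1-\beta)]/M.$$

Conversely, $\mathbb E\operatorname{Var}(\beta\mid Y)\ge\mathbb E\operatorname{Var}(\beta\mid A,Y)=\mathbb E\operatorname{Var}(\beta\mid K)$. Fix a true value $\beta_0\in(a,b)$. By the Bernstein–von Mises theorem [15, Section 10.2], the posterior law of $\sqrt M(\beta-K/M)$ converges to $N(0,\beta_0(1-\beta_0))$ in total variation, in probability. Variance is lower semicontinuous under this convergence, so Fatou's lemma gives the matching lower bound. ∎

## Appendix C: Detailed Proof for Scale-Free Target Deviation (SFTD)

Let $\ell_K(u)=K\log u+(M-K)\log(1-u)$. The law of $(w,A,Y)$ at level $u$ has density $\exp(\ell_K(u)-\ell_K(\beta))$ with respect to its law at level $\beta$. Note that
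$$\ell_K'(u)=\frac{K-Mu}{u(1-u)}.$$

### C.1 Upper Bound

**Step 1: Reduction to the Derivative of the Target.** We show that
$$\Delta\lesssim\frac1M\int_a^b\mathbb E_u\|\partial_u\mu_u\|^2\,du+\text{negligible}.\tag{8}$$
Let $\hat\beta(y)$ be the projection of $\hat K/M$ onto $[a,b]$. Call $(y,\beta)$ *good* if
$$P_\beta\big(|K-\hat K|\le\sqrt M\mid Y=y\big)\ge1/2.$$
By Theorem 5.1 and Markov's inequality, $(Y,\beta)$ is good w.o.p.

Let $(y,\beta)$ be good, and let $u$ lie between $\hat\beta$ and $\beta$. Put $z=\sqrt M|\beta-\hat\beta|$ and $x=\sqrt M|u-\hat\beta|$. Suppose that $\hat\beta<\beta$; the other case is symmetric. Then $\hat K\le M\hat\beta$. On the event $|K-\hat K|\le\sqrt M$,
$$\ell_K(u)-\ell_K(\beta)\ge\int_u^\beta\big(4M(u'-\hat\beta)-C\sqrt M\big)du'=2(z^2-x^2)-C(z-x).$$
Since $z^2-x^2\ge(z-x)^2$, this is at least $z^2-x^2-C^2/4$. Also,
$$P_u(y)/P_\beta(y)=\mathbb E_\beta\big[e^{\ell_K(u)-\ell_K(\beta)}\mid Y=y\big].$$
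It follows that $P_\beta(y)\lesssim e^{-(z^2-x^2)}P_u(y)$.

Now use the $t$-free denoiser $y\mapsto\mu_{\hat\beta(y)}(y)$. By Cauchy–Schwarz,
$$\|\mu_\beta(y)-\mu_{\hat\beta}(y)\|^2\le|\beta-\hat\beta|\,\Big|\int_{\hat\beta}^\beta\|\partial_u\mu_u(y)\|^2du\Big| .$$
Multiply by $\pi(\beta)P_\beta(y)$ and integrate first over good $\beta$, with $u$ and $y$ fixed. The resulting weight of $\|\partial_u\mu_u(y)\|^2$ is at most a constant times
$$\frac{P_u(y)}M\int_x^\infty ze^{-(z^2-x^2)}dz=\frac{P_u(y)}{2M}.$$
The remaining $(y,\beta)$ contribute negligibly, because the loss is at most $M$. This proves (8).

**Step 2: Dissipation Along the Forward Process.** In this step we index by time. Suppose that $\nu_t$ solves the forward equation $\partial_t\nu_t=\sum_e\nabla_e\nu_t$, as $P_t$ does. Put $g_t=\nu_t/P_t$. Differentiating and pairing $y$ with $y^e$ gives
$$-\frac d{dt}\sum_yP_t(y)g_t(y)^2=\sum_yP_t(y)\|\nabla g_t(y)\|^2.\tag{9}$$
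We apply this to the two functions
$$m_t=\mathbb E_t\big[|A|\bigm| Y\big],\qquad N_t=\frac{s}{1-s^2}\,\mathbb E_t\big[S-s|A|\bigm| Y\big].$$
By linearity, $P_tm_t$ solves the forward equation.

For $N_t$, let $c_e=\frac12(1+s\sigma_e(2A_e-1))$ be the transition kernel of the pair $e$. Both $c_e$ and $\partial_tc_e$ solve the one-pair equation. So $\sum_eA_e\,\partial_tc_e\prod_{e'\ne e}c_{e'}$ solves the full equation. When $A_e=1$, we have $\partial_t\log c_e=-2s(\sigma_e-s)/(1-s^2)$. The average of this solution over $A$ is therefore $-2P_tN_t$, as required.

Given $w$, the variable $\mathbb E_t[S-s|A|\mid Y,w]$ is a sum of independent centered terms. By (4), they have size $O(p_e)$. Hence $\mathbb E_tN_t^2\lesssim Q$.

Finally, $F=s\,m+\frac{1-s^2}sN$. Write $m_a,m_b$ for $m$ at the levels $a,b$; they have the same mean. Combining (5), (8) and (9), and using $Q\gtrsim1$, gives
$$M\Delta\lesssim Q+\operatorname{Var}_a(m_a)-\operatorname{Var}_b(m_b).\tag{10}$$

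**Step 3: The Case $\tau\le2$.** By Theorem 5.1,
$$\operatorname{Var}_a(m_a)-\operatorname{Var}_b(m_b)\le\operatorname{Var}|A|-\operatorname{Var}_b(m_b)=\mathbb E_b(|A|-m_b)^2\le\mathbb E_b(|A|-\hat m)^2=\tilde O(V).$$
By (3), $Q=\tilde O(V)$. So $\Delta=\tilde O(V/M)$.

**Step 4: The Case $\tau>2$.** Here $Q=O(1)$, and we bound $\operatorname{Var}_a(m_a)$ through three approximations.

- By (4) and independence given $w$, the difference $\mathbb E_a[|A|\mid Y,w]-T$ has second moment $O(Q)$.
- Put $h(x)=(n-1)\mathbb E[p_{12}\mid w_1=x]$. By the Hoeffding decomposition, $T-\sum_ih(w_i)$ has variance at most $Q$.
- The function $h$ is $O(1)$-Lipschitz. So $\sum_i\big(h(w_i)-h(w_i\wedge\sqrt n)\big)$ has variance $O\big(n\,\mathbb E[w_1^2;w_1>\sqrt n]\big)=O(V)$.

Let $\varphi(x)=h(x\wedge\sqrt n)-\mathbb Eh(w_1\wedge\sqrt n)$ and $g=\mathbb E_a[\Phi\mid Y]$. The three bounds give
$$\operatorname{Var}_a(m_a)\lesssim1+V+\mathbb E_ag^2.$$
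Since $\mathbb E_a[\Phi g]=\mathbb E_ag^2$, Lemma A.1 gives $\mathbb E_ag^2\lesssim\mathcal I$. From $|\varphi(x)|\lesssim x\wedge\sqrt n$ we get $|v(x)|\lesssim x(x\wedge\sqrt n)$. Therefore
$$\mathcal I\lesssim\mathbb E[w_2^2]\;\mathbb E[w_1^2(w_1^2\wedge n)].$$
This is $O(1+V)$ for $\tau\ne4$ and $O(\log n)$ for $\tau=4$. With (10), it proves the upper bound, including $\Delta=O(M^{-1})$ for $\alpha>5$.

### C.2 Lower Bound

In Steps 1–3 we assume $\tau<4$, fix $\beta\in[a,b-\delta]$, and put $\beta'=\beta+\delta$. The argument concerns the statistic
$$H(y)=\frac{\log Z_\beta(y)-\log Z_{\beta'}(y)}{\theta(\beta)-\theta(\beta')}.$$
A good $t$-free denoiser would force $H$ to have small variance given $w$. We show that $H$ estimates $S$ too accurately for this to be possible.

**Step 1: A Good Denoiser Makes $H$ Stable.** Under $P_\beta$, we have $|K-M\beta|\le nL$ w.o.p. On this event, $|\ell_K(\beta)-\ell_K(\beta')|=O(1)$. So every nonnegative, polynomially bounded variable $X$ satisfies
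$$\mathbb E_\beta X\lesssim\mathbb E_{\beta'}X+\text{negligible}.\tag{11}$$
Given $w$, the entries of $Y$ are independent. The Efron–Stein inequality and (6) give
$$\mathbb E\operatorname{Var}_\beta(H\mid w)\le\mathbb E_\beta\|\nabla H\|^2\lesssim\delta^{-2}\,\mathbb E_\beta\|\mu_\beta-\mu_{\beta'}\|^2+Q.$$
By the triangle inequality and (11), every $t$-free $f$ therefore satisfies
$$\mathbb E\operatorname{Var}_\beta(H\mid w)\lesssim\delta^{-2}\big(\Delta_\beta(f)+\Delta_{\beta'}(f)\big)+Q.\tag{12}$$

**Step 2: $H$ Is Accurate.** For $u\in\{\beta,\beta'\}$ we have $|F_u-\hat S|\le\mathbb E_u[|S-\hat S|\mid Y]$. By Theorem 5.1 and Markov's inequality, this is $\tilde O(R)$ w.o.p. under $P_u$. By (11), the same holds under $P_\beta$. Convexity places $H$ between $F_\beta$ and $F_{\beta'}$. Hence, for some constant $C_0$,
$$|H-S|\le RL^{C_0}\quad\text{w.o.p. under }P_\beta.\tag{13}$$

**Step 3: Accuracy Forces Variance.** Let $k=k_*L^{C_1}$, with $C_1$ a large constant. Put $V_k=nk^{2-\tau}=\tilde\Theta(V)$. Fix a smooth nonzero $\chi\ge0$ supported in $[1,2]$. In Lemma A.1 take
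$$v(x)=k^2\chi(x/k),\qquad\varphi=-(v\rho)'/\rho .$$
Then $|\varphi|\lesssim k\,\mathbf 1_{[k,2k]}$. The triangle inequality and the variance bound give
$$\mathbb E|\Phi|\lesssim\min\{V_k/k,\ \sqrt{V_k}\}.$$
By (3), $\mathcal I\lesssim V_k\cdot n\,\mathbb E[p_{12}^2\mid w_1=2k]=\tilde O(V_k)$.

Since $\mathbb E_\beta[S\mid w]=sT$, identity (7) gives
$$\mathbb E_\beta[S\Phi]=s(n-1)\,\mathbb E\big[v(w_1)\,w_2\,\mathbf 1\{w_1w_2<n\}\big]\gtrsim V_k .$$
By (13),
$$\big|\mathbb E_\beta[(H-S)\Phi]\big|\lesssim\frac{RL^{C_0}}{\max\{k,\sqrt{V_k}\}}\,V_k+\text{negligible}.$$
If $\tau<2$, then $\sqrt{V_k}\asymp RL^{C_1(1-\tau/2)}$. If $\tau\ge2$, then $k\asymp RL^{C_1}$. In either case the last display is $o(V_k)$ once $C_1$ is large enough. Thus $\mathbb E_\beta[H\Phi]\gtrsim V_k$, and Lemma A.1 yields
$$\mathbb E\operatorname{Var}_\beta(H\mid w)\gtrsim V_k^2/\mathcal I=\tilde\Omega(V).$$
For $\tau<4$, (3) shows that $Q$ is smaller than $V$ by a power of $n$. So (12) implies (2). Integrating (2) over $\beta$ gives $\Delta=\tilde\Omega(V/M)$.

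**Step 4: The Floor $M^{-1}$.** It remains to show that $\Delta\gtrsim M^{-1}$ for every $\tau$.

First, no estimator locates $\beta$ to within $r$ with probability more than $O(rn)$. Indeed, even when $A$ is known, $K$ is sufficient for $\beta$. Binomial probabilities are $O(M^{-1/2})$ on the window, so the success probability is at most
$$\sum_{j=0}^M\sup_z\int_{z-r}^{z+r}\pi(\beta)P_\beta(K=j)\,d\beta\lesssim r\sqrt M .$$

Fix $e$, and let $Y^+,Y^-$ be $Y$ with entry $e$ set to $1,0$. Bayes' rule gives
$$\operatorname{logit}\mu_{\beta,e}(Y^+)-\operatorname{logit}\mu_{\beta,e}(Y^-)=2\theta .$$
Because $P_\beta(y^e)\asymp P_\beta(y)$, the laws of $(Y^\pm,\beta)$ are at most a constant times the law of $(Y,\beta)$. Also $\mathbb E\mu_{\beta,e}=O(1/n)$. So, with probability $1-o(1)$, both values $\mu_{\beta,e}(Y^\pm)$ lie in $[e^{-\theta}/n,\,1/2]$.

Suppose in addition that $|\bar\mu_e-\mu_{\beta,e}|\le\eta/n^2$ at both $Y^+$ and $Y^-$. Then the logits of $\bar\mu_e(Y^\pm)$, which are functions of $Y$, determine $\beta$ to within $O(\eta/n)$. This has probability $O(\eta)$. For a small constant $\eta$, one of the two errors therefore exceeds $\eta/n^2$ with probability at least $1/2$. Hence $\mathbb E(\bar\mu_e-\mu_{\beta,e})^2\gtrsim n^{-4}$. Summing over $e$ finishes the proof. ∎

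## Appendix D: Detailed Proof for Scale-Free Path Divergence (SFPD)

The exact time reversal flips $e$ at rate $r_e(y)=P_\beta(y^e)/P_\beta(y)$. This ratio is the posterior mean of a variable that equals $e^\theta$ if $A_e\ne y_e$ and $e^{-\theta}$ otherwise. So it is (1) with $f=\mu_\beta$, and the marginals of $\mathbf P$ are the laws $P_\beta$. Girsanov's formula for finite-state jump processes gives
$$\mathrm{KL}(\mathbf P\,\|\,\mathbf P^f)=\int\sum_e\mathbb E_{\beta(t)}\Big[r_e\log\frac{r_e}{r_e^f}-r_e+r_e^f\Big]dt .$$
All rates lie in a fixed compact subset of $(0,\infty)$. The bracket is therefore comparable to $(r_e-r_e^f)^2$, and hence to $(\mu_{\beta,e}-f_e)^2$. Since $dt\asymp\pi(\beta)d\beta$, the divergence is comparable to $\int\Delta_\beta(f)\pi(\beta)d\beta$, uniformly in $f$. Theorem 4.2, data processing and Pinsker's inequality complete the proof. ∎

## Appendix E: Detailed Proof for Blind Edge-Count Recovery (BECR)

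All bounds on random quantities in this appendix hold w.o.p. We cap the weights at $n$, which changes no $p_{ij}$. For a vertex set $I$, write $W(I)=\sum_{i\in I}w_i$.

By Chernoff's inequality, $O(nx^{-\tau}+L^2)$ vertices have weight at least $x$. If $nx^{-\tau}\ge L^2$, a fixed set of at least $n/10$ vertices contains $\Omega(nx^{-\tau})$ vertices with weight in $[x,2x]$. Summing the first bound over dyadic $x$ shows that the total weight is $\tilde O(n)$. Hence $T=\tilde O(n)$.

Let $\tilde\beta$ be the density of $Y$ inside a fixed set $G_1$ of at least $n/10$ vertices, projected onto $[a,b]$. Then $\tilde\beta=\beta+\tilde O(1/n)$. Bernstein's inequality gives $|A|=T+\tilde O(\sqrt n)$ and $S=sT+\tilde O(\sqrt n)$. It therefore suffices to find $\hat m=T+\tilde O(R)$, truncate it to $[0,M]$, and put $\hat S=(1-2\tilde\beta)\hat m$.

For a set $B$ of pairs, put
$$X(B)=\sum_{e\in B}\frac{Y_e-\tilde\beta}{1-2\tilde\beta}.$$
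Suppose that $B$ is chosen by looking at a fixed collection of entries of $Y$, and that $B$ is disjoint from that collection. Hoeffding's inequality then gives
$$\Big|X(B)-\sum_{e\in B}p_e\Big|\le\lambda\sqrt{|B|},\tag{14}$$
where $\lambda\ge L^2$ is a fixed power of $L$. The use of $\tilde\beta$ in place of $\beta$ costs only $\tilde O(|B|/n)\le\tilde O(\sqrt{|B|})$.

We write $X(I,I')$ for the same sum over ordered pairs $(i,j)\in I\times I'$ with $i\ne j$. Such a sum splits into two sums over unordered pairs, so (14) still applies.

### E.1 The Case $\tau\ge2$

Call $i$ a hub if $w_i>\sqrt n$. There are $\tilde O(1)$ hubs. Let $I$ be the set of the other vertices.

The pairs inside $I$ contribute $\big(W(I)^2-\sum_{i\in I}w_i^2\big)/(2n)$ to $T$. By Bernstein's inequality, $W(I)$ is within $\tilde O(\sqrt n)$ of its mean. Also $\sum_{i\in I}w_i^2\le\sqrt n\,W(I)$. So this contribution is a known constant up to $\tilde O(\sqrt n)$.

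The pairs touching a hub contribute $\sum_{i\notin I}\sum_jp_{ij}-\tilde O(1)$. By (14), $X(\{i\},[n])$ estimates $\sum_jp_{ij}$ to within $\tilde O(\sqrt n)$. For $i\in I$, these estimates are all at most $\sqrt nL^C$ for some constant $C$. Summing the estimates that exceed this threshold gives the contribution of the hubs up to $\tilde O(\sqrt n)$, as required.

### E.2 The Case $1<\tau<2$

Put $\varepsilon=n^{\tau/2-1}$. Since $k_*^\tau=n^{\tau-1}$,
$$\varepsilon\,n\,k_*^{1-\tau}=\sqrt V\asymp R.\tag{15}$$
Split the vertices into three nearly equal parts $U_1,U_2,U_3$. Let $T(U)$ be the sum of $p_e$ over the pairs inside $U$. Then
$$T=\sum_{i<j}T(U_i\cup U_j)-\sum_iT(U_i).$$
So it suffices to estimate $T(U)$ for a fixed set $U$ whose complement is split into groups $G_1,G_2,G_3$, each of size at least $n/10$.

**Step 1: Rough Weights.** Using only entries that touch $G_1$, we construct a grade $\gamma_i$ for each $i\notin G_1$ such that
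$$\max\{w_i,k_*\}\le\gamma_i\le\Lambda\max\{w_i,k_*\},\tag{16}$$
where $\Lambda\ge\lambda^3$ is a fixed power of $L$.

For every vertex $i$, the sum $\sum_{j\in G_1\setminus\{i\}}p_{ij}$ lies between $w_i/11$ and $\tilde O(w_i)$. Put $d_i=22\max\{X(\{i\},G_1),\lambda\sqrt n\}$. By (14),
$$\max\{w_i,\sqrt n\}\le d_i\le\Lambda_0\max\{w_i,\sqrt n\}$$
for a power $\Lambda_0$ of $L$.

For dyadic $y\in(\Lambda_0\sqrt n,\ n^{1/\tau}/\lambda^3]$, let $B_y=\{j\in G_1:y\le d_j\le2\Lambda_0y\}$. This set contains every vertex of $G_1$ with weight in $[y,2y]$, so $|B_y|\gg\lambda^2$. Its weights lie in $[y/\Lambda_0,\,2\Lambda_0y]$.

Say that $i\notin G_1$ *passes at* $x=n/y$ if $X(\{i\},B_y)\ge\frac34|B_y|$. If $w_i\ge\Lambda_0x$, all the relevant $p_{ij}$ equal $1$, and $i$ passes by (14). If $w_i\le x/(4\Lambda_0)$, they are at most $1/2$, and $i$ fails. Up to powers of $L$ at its ends, the range of $x$ is $[k_*,\sqrt n]$, and always $x\ge k_*$.

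Set $\gamma_i=\Lambda_0x$ for the least $x$ at which $i$ fails. If $i$ never fails, set $\gamma_i=d_i$. Then (16) holds.

**Step 2: Calibrated Reference Sets.** Put $x_l=2^l\sqrt n/(4\Lambda)$. Let $l_*$ be the largest integer with $x_{-l_*}\ge2\Lambda k_*$, and put $\bar x=x_{l_*}$. Then $\bar x\asymp n^{1/\tau}/\Lambda^3$. For $|l|\le l_*$, define
$$I_l=\{i\in G_2:x_l\le\gamma_i\le2\Lambda x_l\}.$$
This set contains every vertex of $G_2$ with weight in $[x_l,2x_l]$, and its weights lie in $[x_l/\Lambda,\,2\Lambda x_l]$. Hence
$$|I_l|=\tilde\Theta(nx_l^{-\tau}),\qquad W(I_l)=\tilde\Theta(nx_l^{1-\tau}).$$

If $w_iw_j\le n$ throughout $I\times I'$, then (14) gives
$$X(I,I')=W(I)W(I')/n+\tilde O\big(\sqrt{|I||I'|}\big).\tag{17}$$
The omitted diagonal is at most $|I\cap I'|$ and is absorbed in the error.

Apply (17) to $I_l$ and $I_{l'}$ with $l+l'\in\{0,1\}$. The main term is $\tilde\Theta(n^{2-\tau})$ and the error is $\tilde O(n^{1-\tau/2})$. So each product $W(I_l)W(I_{l'})$ is known to relative error $\tilde O(\varepsilon)$. The pair $(0,0)$ gives $W(I_0)$ by taking a square root. Successive divisions along the sequence $0,1,-1,2,-2,\dots$ give the other totals. There are $O(L)$ divisions, so every $W(I_l)$ is known to relative error $\tilde O(\varepsilon)$.

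**Step 3: Weighing a Set.** Let $k_*\le x\le\bar x$. Let $C\subseteq U\cup G_3$ have $\tilde O(nx^{-\tau})$ vertices, all of weight at most $x$. Suppose that $C$ was chosen without using entries between $U\cup G_3$ and $G_2$.

Take the least $l\ge-l_*$ with $x_l\ge x$, and apply (17) to $C$ and $I_{-l}$. The error is $\tilde O(n^{1-\tau/2})$, and $W(I_{-l})/n=\tilde\Theta((n/x)^{1-\tau})$. Dividing by the estimate of $W(I_{-l})/n$ gives
$$\hat W(C)=W(C)+\tilde O(\varepsilon nx^{1-\tau}).\tag{18}$$
By (15), this error is $\tilde O(R)$.

**Step 4: The Total Weight of the Invisible Vertices.** Let
$$J=\{j\in G_3:\bar x/(2\Lambda)\le\gamma_j\le\bar x\}.$$
Then $\lambda^2\ll|J|=\tilde O(1)$, and the weights in $J$ lie in $[\bar x/(2\Lambda^2),\,\bar x]$. Since $n\bar x^{-\tau}=\tilde\Theta(1)$, applying (18) to singletons gives estimates $\hat w_j=w_j(1+\tilde O(\varepsilon))$ for all $j\in J$.

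Call $i\in U$ *light* if $X(\{i\},J)<\frac34|J|$, and let $C_{\rm light}$ be the set of light vertices. As in Step 1, every vertex of weight at most $k_*$ is light. Every light vertex has weight at most $x_*=2\Lambda^2n/\bar x=\tilde O(k_*)$.

Condition on the weights and entries inside $G_1\cup G_2\cup G_3$. Let $q(x)$ be the conditional probability that a vertex of weight $x$ is light. The variables $w_i\mathbf 1\{i\text{ light},\,w_i\le x_*\}$, for $i\in U$, are then independent. Each is at most $x_*=\tilde O(R)$, and their total variance is $O(nx_*^{2-\tau})=\tilde O(R^2)$. Bernstein's inequality gives
$$W(C_{\rm light})=|U|\int_1^{x_*}x\,q(x)\rho(x)\,dx+\tilde O(R).$$

Define $\hat q$ in the same way as $q$, with $(\tilde\beta,\hat w_j)$ in place of $(\beta,w_j)$. This changes each of $\tilde O(1)$ Bernoulli parameters by $\tilde O(\varepsilon)$. So $|q-\hat q|=\tilde O(\varepsilon)$ everywhere. For $x\le k_*$, both $1-q(x)$ and $1-\hat q(x)$ are negligible by Hoeffding's inequality. Replacing $q$ by $\hat q$ therefore changes the main term by $\tilde O(\varepsilon nk_*^{1-\tau})=\tilde O(R)$. Thus $W(C_{\rm light})$ is known to within $\tilde O(R)$.

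**Step 5: Assembly.** Give the class $C_{\rm light}$ the label $x_*$. Put every other vertex $i\in U$ in the class whose label is the least dyadic $x\ge\gamma_i$. There are $O(L)$ classes, and each label bounds the weights in its class.

A vertex that is not light has $w_i>k_*$, so (16) gives $w_i\ge x/(2\Lambda)$. Its class therefore has $\tilde O(nx^{-\tau}+1)$ members. By Steps 3 and 4, the total weight of every class with label at most $\bar x$ is known to within $\tilde O(R)$.

Consider two classes $C,C'$ with labels $x,x'\le\bar x$ and $xx'\le n$. If $C\ne C'$, they contribute $W(C)W(C')/n$ to $T(U)$. If $C=C'$, they contribute $W(C)^2/(2n)-\tilde O(\sqrt n)$, since the weights are then at most $\sqrt n$. All class weights are $\tilde O(n)$, so these contributions are known to within $\tilde O(R)$.

Only $\tilde O(n)$ vertex pairs remain, of two kinds:

- Pairs that touch a class with label above $\min\{\bar x,n/x_*\}$. These classes contain $\tilde O(1)$ vertices in total.
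- Pairs between non-light classes with labels $x,x'\le\bar x$ and $xx'>n$. There are $\tilde O(n^{2-\tau})$ of these.

No entry inside $U$ has been used so far. Hence (14) estimates the contribution of the remaining pairs to within $\tilde O(\sqrt n)$. Adding the estimates gives $T(U)+\tilde O(R)$. ∎

## Appendix F: Limitations

- **Noise range.** The constants depend on $[a,b]$. We prove nothing for $\beta\to0$ or $\beta\to1/2$, so Theorem 4.3 does not cover the two ends of a full sampling run. Its lower bound concerns trajectories, not outputs.
- **Continuous prior.** As in [1], the noise level has a density. With a fixed finite set of levels, it would be recovered exactly w.o.p.
- **Logarithms.** For $\alpha\le5$ the bounds match only up to powers of $\log n$. At $\alpha=5$ we obtain $M^{-1}\lesssim\Delta\lesssim M^{-1}\log n$.
- **Expectation.** For $\alpha>3$, a vertex of weight near $k_*$ occurs with probability about $n^{(3-\alpha)/2}$. The expected deviation may therefore exceed the deviation on a typical graph.
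- **Graph model.** The proofs use independent Pareto weights. Other models with the same degree exponent may have other rates. We report no experiments.
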